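# Optimal residual bounds for systems of equilibrium problems: A step-size law, a new iterative method and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a consistent system of $k\ge2$ monotone equilibrium problems in an infinite-dimensional Hilbert space can be solved in $N$ rounds, when round $n$ evaluates each resolvent once with a prescribed parameter $r_n$. Accuracy is measured by the root mean square of the resolvent residuals at a fixed parameter $s$, and all deterministic and randomized methods are admitted. For every $r_1,\dots,r_N$, the minimax residual of affine systems is given exactly by a concave program in $N+1$ variables. For general nonlinear systems the same formula is correct within a factor of two. It is exact if all $r_n=s$, or if all $r_n\ge(4N+1)s$. The upper bounds come from a new explicit iteration. If a solution lies within distance $R$ of the starting point, then under the control condition of He and Du the minimax residual is asymptotic to $\frac R2\sqrt{s/(r_1+\dots+r_N)}$, while its infimum over all parameters is $R/(2N+1)$. We also give a parallel projection method for convex feasibility problems whose root mean square distance to the sets is at most $R/(2N+1)$, and prove that this is exactly optimal.

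**2020 Mathematics Subject Classification:** 47H05; 47H09; 47J25; 90C60.

**Keywords:** equilibrium problem, resolvent, iterative method, oracle complexity, convex feasibility problem

## 1 Introduction and preliminaries

In what follows, $H$ is an infinite-dimensional real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $I$ for the identity and $P_C$ for the metric projection onto a closed convex set $C$. Every bi-function $f:K\times K\to\mathbb R$ is assumed to satisfy the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(f)=\{x\in K:f(x,y)\ge0\ \forall y\in K\}$. Given $f_1,\dots,f_k$, the system of equilibrium problems asks for a point of

$$\Omega=\bigcap_{i=1}^kEP(f_i).\tag{1.1}$$

The standard methods for (1.1) use the resolvents $T^i_r$ of the $f_i$; see [1–4]. He and Du [4] average the points $T^i_{r_n}x_n$ and combine the average with a nonexpansive mapping and a viscosity step. They prove strong convergence for resolvent parameters satisfying

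$$\liminf_{n\to\infty}r_n>0,\qquad\lim_{n\to\infty}|r_{n+1}-r_n|=0.\tag{1.2}$$

They also observe that several apparent generalizations of the equilibrium problem are instances of it. Their work suggests two questions. What speed does a given sequence $\{r_n\}$ permit? And is a system, too, no harder than a single problem?

To make these questions precise, fix $s>0$ and put

$$\operatorname{Res}(x)=\Big(\frac1k\sum_{i=1}^k\|x-T_s^ix\|^2\Big)^{1/2},\qquad x\in H.$$

This residual vanishes exactly on $\Omega$. Fix also $x_0\in H$, $R>0$, $N\ge1$ and $r_1,\dots,r_N>0$. A *method* knows these data and $K$, but not the $f_i$. In round $n=1,\dots,N$ it chooses $z_n^1,\dots,z_n^k\in H$ and receives the points $T^i_{r_n}z_n^i$. It then returns some $x\in H$. Its choices may be arbitrary measurable functions of earlier answers and a random seed. Define

$$\mathcal E=\inf_{\text{methods}}\ \sup_{\text{systems}}\ \mathbb E\operatorname{Res}(x),$$

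where the supremum is over systems with $\Omega\ne\emptyset$ and $\operatorname{dist}(x_0,\Omega)\le R$. A system is *affine* if $K=H$ and $f_i(x,y)=\langle B_i(x-p),y-x\rangle$, with $p\in H$ and bounded linear monotone operators $B_i$. Restricting the supremum to affine systems defines $\mathcal E_{\rm aff}\le\mathcal E$.

For $k=1$ and $r_n=s$, the optimal deterministic bound is $R/(N+1)$. It is attained by Halpern's iteration [5], as shown by Lieder [6], and by the equivalent method of Kim [7]. The matching lower bound is due to Park and Ryu [8]. Further optimal methods and lower bounds for one operator appear in [9–11]. Results for finite sums, such as [12], concern the residual of the sum, in which the individual residuals may cancel. When the resolvents are projections, the optimized gradient method [13], applied to $\frac12\operatorname{Res}^2$, guarantees $(\sqrt2+o(1))R/N$. To our knowledge, the dependence of $\mathcal E$ on $\{r_n\}$ has not been determined for $k\ge2$.

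We use several known ideas. The product space is Pierra's [14], and treating means and deviations separately goes back to Spingarn [15]. Semidefinite multipliers come from performance estimation [16]. Comparing every iterate with the last one is a feature of the dual Halpern method [9]. Chebyshev examples and rotation arguments are due to Nemirovsky [17], and Lemma 2.1 adapts the randomized reduction to Krylov spaces in [18].

We need three preliminary facts.

**Lemma 1.1** [1, 2] *For $r>0$ and $z\in H$ there is exactly one $u=T_rz\in K$ such that $f(u,y)+\frac1r\langle y-u,u-z\rangle\ge0$ for all $y\in K$. The fixed point set of $T_r$ is $EP(f)$, and it is closed and convex.*

**Lemma 1.2** *If $u=T_rz$ and $u'=T_{r'}z'$, then*
$$\Big\langle u-u',\frac{z-u}r-\frac{z'-u'}{r'}\Big\rangle\ge0.$$

This follows by adding the two defining inequalities, with $y=u'$ and $y=u$, and using (A2).

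**Lemma 1.3** [19] *Let $\mathcal G\subset\mathbb R^l$ be nonempty, compact and convex. If $F:\mathcal G\times\mathbb R^m\to\mathbb R$ is continuous, concave in the first variable and convex in the second, then $\max_\Gamma\inf_qF(\Gamma,q)=\inf_q\max_\Gamma F(\Gamma,q)$.*

## 2 Main results and their applications

We begin with a classical obstruction, which is present even when exact projections onto the individual solution sets are available.

**Example A** There are a Euclidean space $X$, subspaces $V,C\subset X$ and a unit vector $p\in V$ with the following property. If $P=P_V$ and $G=I-P_C$, then
$$\|G\,q(PGP)p\|\ge\frac1{2N+1}$$
for every real polynomial $q$ of degree at most $N$ with $q(0)=1$.

**Proof** For $0\le j\le N$ let $\vartheta_j=\frac{(2j+1)\pi}{4N+2}$ and $\lambda_j=\sin^2\vartheta_j$. Lagrange interpolation gives $q(0)=\sum_jc_jq(\lambda_j)$, where $c_j$ has sign $(-1)^j$. Apply this to the polynomial
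$$q_*(\sin^2\vartheta)=\frac{\sin(2N+1)\vartheta}{(2N+1)\sin\vartheta}.$$
It follows that the numbers $w_j=|c_j|/((2N+1)\sin\vartheta_j)$ sum to one.

Take $X=(\mathbb R^2)^{N+1}$. In the $j$th plane let $V$ be the first axis, let $C$ be the line at angle $\vartheta_j$ to it, and let $p$ have component $(\sqrt{w_j},0)$. Then
$$\|Gq(PGP)p\|=\Big(\sum_jw_j\lambda_jq(\lambda_j)^2\Big)^{1/2}\ge\sum_jw_j\sin\vartheta_j\,|q(\lambda_j)|\ge\frac1{2N+1}.\qquad\square$$

For finite parameters there is a second obstruction, and the following program accounts for both. Put $\rho_n=r_n/s$ for $n\le N$, and $\rho_{N+1}=1$. For $t=(t_1,\dots,t_{N+1})$ write $t_{N+2}=0$ and $d_n=t_n-t_{n+1}$. Let $\mathcal T$ be the set of all $t$ such that $1\ge t_1\ge\dots\ge t_{N+1}\ge0$ and

$$(\rho_n-1)^2d_n\le4\rho_nt_{n+1}(1-t_n),\qquad1\le n\le N.\tag{2.1}$$

Step 1 of Section 3 shows that $\mathcal T$ is convex and that $d_n\le\rho_n$ on $\mathcal T$. Define

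$$\Lambda=\max_{t\in\mathcal T}\sum_{n=1}^{N+1}\sqrt{d_n(\rho_n-d_n)},\qquad
\Theta=\min_{J\subset\{1,\dots,N\}}\Big\{|J|+\Big(\sum_{n\le N,\ n\notin J}\rho_n\Big)^{1/2}\Big\}.$$

**Theorem 2.1** *Let $k\ge2$, $N\ge1$ and $s,r_1,\dots,r_N>0$. Then:*

(a) $\displaystyle\mathcal E_{\rm aff}=\frac R{2\Lambda}$.

(b) $\displaystyle\frac R{2\Lambda}\le\mathcal E\le\frac R\Lambda$. *The left inequality is an equality if all $r_n\ge(4N+1)s$. It is also an equality if all $r_n=s$, and then $\mathcal E=R/(2\sqrt N)$.*

(c) $\displaystyle\frac R{1+2\Theta}\le\mathcal E\le\frac{5R}{1+2\Theta}$.

Part (c) is the step-size law: moderate parameters contribute the square root of their sum, and a very large parameter contributes only one unit.

We now describe the method behind the upper bounds. Let $\mathcal T^\circ$ consist of those $t\in\mathcal T$ with $0<d_n<\rho_n$ for all $n\le N+1$. For $t\in\mathcal T^\circ$ put

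$$\psi_n=\sqrt{d_n(\rho_n-d_n)},\qquad\varphi_n=\frac{\psi_n}{d_n},\qquad\Psi_n=\sum_{j=n}^{N+1}\psi_j,\qquad L=\Psi_1,$$

$$\alpha_n=\frac{d_n}{t_n},\qquad\kappa_n=\alpha_n+\frac{\psi_n-\alpha_n\Psi_n}L,\qquad\beta_1=0,\qquad\beta_n=\frac{\alpha_n(\rho_n-1)}{2\kappa_n(1-t_n)}\quad(n\ge2).$$

Here $\kappa_n>0$ because $\Psi_n\le L$. A bar will denote the average over $i=1,\dots,k$. Starting from $a_0^i=b_0^i=c_0=0$, compute

$$\begin{cases}
x_n=x_0+\kappa_n^{-1}\big[\alpha_n\bar b_{n-1}+(\alpha_n\rho_n-2d_n)\bar a_{n-1}-2\psi_nc_{n-1}\big],\\
z_n^i=x_n+\beta_n\big[(a_{n-1}^i-\bar a_{n-1})-(b_{n-1}^i-\bar b_{n-1})\big],\\
u_n^i=T^i_{r_n}z_n^i,\\
a_n^i=(1-\alpha_n)a_{n-1}^i+\kappa_n(z_n^i-u_n^i)/\rho_n,\\
b_n^i=(1-\alpha_n)b_{n-1}^i+\kappa_n(u_n^i-x_0),\\
c_n=c_{n-1}+\varphi_n(\bar a_n-\bar a_{n-1})
\end{cases}\tag{2.2}$$

for $n=1,\dots,N$. The output is $x_{N+1}$, given by the first line. The method does not need to know $R$.

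**Theorem 2.2** *Let $\Omega\ne\emptyset$ and $t\in\mathcal T^\circ$. Suppose that the system is affine, or that*

$$\varphi_n\ge\Psi_n/t_n,\qquad1\le n\le N.\tag{C}$$

*Then (2.2) satisfies $\operatorname{Res}(x_{N+1})\le\operatorname{dist}(x_0,\Omega)/(2L)$.*

Both theorems are proved in Section 3. Their first consequence is the sharp asymptotic constant for every sequence allowed in [4].

**Corollary 2.1** *Let $k\ge2$ and $\tau_N=r_1+\dots+r_N$. If $\tau_N\to\infty$ and $\max_{n\le N}r_n^2=o(\tau_N)$, then*
$$\mathcal E=(1+o(1))\,\frac R2\sqrt{\frac s{\tau_N}}\qquad(N\to\infty).$$
*This holds whenever (1.2) holds, and in that case $N\mathcal E\to\infty$.*

**Proof** Let $T=\tau_N/s$, and take $N$ so large that $T\ge1$. The Cauchy–Schwarz inequality gives

$$\Lambda^2\le\max_{0\le t_1\le1}t_1(T+1-t_1)=T.\tag{2.3}$$

With Theorem 2.1(b), this proves the lower bound.

Fix $0<\delta<1/2$. Take $t_{N+1}=\delta$ and $d_n=(1-2\delta)\rho_n/T$ for $n\le N$. The right side of (2.1) is at least $4\rho_n\delta^2$, so $t\in\mathcal T^\circ$ for large $N$. The numbers $\varphi_1,\dots,\varphi_N$ all equal $\varphi=(T/(1-2\delta)-1)^{1/2}$, which eventually exceeds $\varphi_{N+1}$. Since $\Psi_n/t_n$ is a weighted mean of $\varphi_n,\dots,\varphi_{N+1}$, condition (C) holds. Moreover $L\ge(1-2\delta)\varphi$. Apply Theorem 2.2, and let $N\to\infty$ and then $\delta\to0$.

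Under (1.2) we have $\tau_N\to\infty$ and
$$\max_{n\le N}r_n^2\le r_1^2+\sum_{j<N}|r_{j+1}-r_j|(r_{j+1}+r_j)=o(\tau_N).$$
Also $r_n=o(n)$, so $\tau_N=o(N^2)$. $\square$

**Corollary 2.2** *Let $k\ge2$ and $r_n=r$ for all $n$. For $0<\varepsilon\le R/2$, the least $N$ with $\mathcal E\le\varepsilon$ is, within absolute constant factors,*
$$\max\Big\{\frac R\varepsilon,\ \frac sr\cdot\frac{R^2}{\varepsilon^2}\Big\}.$$
*For fixed $N$ we have $\mathcal E\to R/(2N+1)$ as $r\to\infty$, and no choice of $r_1,\dots,r_N$ gives a smaller value.*

**Proof** Put $\rho=r/s$. The function $m\mapsto m+\sqrt{(N-m)\rho}$ is concave, so $\Theta=\min\{N,\sqrt{N\rho}\}$. The first claim follows from Theorem 2.1(c). So does the bound $\mathcal E\ge R/(2N+1)$ for arbitrary parameters, because $\Theta\le N$.

For $0<\delta<1$ and large $\rho$, the choice $t_{N+1}=1/2$, $d_n=(1-\delta)/\rho$ $(n\le N)$ lies in $\mathcal T$. Hence $\liminf_{\rho\to\infty}\Lambda\ge N+1/2$, and the equality case of Theorem 2.1(b) gives the limit. $\square$

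**Application (I): convex feasibility.** For projections, the limiting value in Corollary 2.2 is attained by a simpler iteration. Let $C_1,\dots,C_k$ be closed convex sets with a common point $p$ such that $\|p-x_0\|\le R$. Starting from $z_1^i=x_0$, compute

$$y_n^i=2P_{C_i}z_n^i-z_n^i,\qquad z_{n+1}^i=\frac{x_0+n(2\bar y_n-y_n^i)}{n+1},$$

and return $x=(x_0+2N\bar y_N)/(2N+1)$. *Then*

$$\Big(\frac1k\sum_{i=1}^k\operatorname{dist}(x,C_i)^2\Big)^{1/2}\le\frac R{2N+1}.\tag{2.4}$$

*For $k\ge2$, no randomized method using $N$ rounds of projections guarantees a smaller expected value, even when the sets are affine subspaces.*

**Proof** Assume $x_0=0$. Give $H^k$ the inner product $\frac1k\sum_i\langle x^i,y^i\rangle$ and identify $H$ with its diagonal. Let $P$ be the projection onto the diagonal, and let $C=\prod_iC_i$. The mapping $W=(2P-I)(2P_C-I)$ is nonexpansive and fixes $p$.

Put $m_n=(z_n+Wz_n)/2$ and $h_n=(z_n-Wz_n)/2$. The iteration reads $(n+1)(m_{n+1}+h_{n+1})=n(m_n-h_n)$. As in the known analysis of Halpern's method [6, 8], the quantity $\Phi_n=n\langle h_n,m_n+nh_n\rangle$ satisfies
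$$\Phi_n-\Phi_{n+1}=n(n+1)\langle m_{n+1}-m_n,h_{n+1}-h_n\rangle\ge0.$$
The last inequality is nonexpansiveness of $W$. Thus $\Phi_N\le\Phi_1=0$. Nonexpansiveness also gives $\langle h_N,m_N-p\rangle\ge0$. Hence $N\|h_N\|^2+\langle h_N,p\rangle\le0$, that is, $\|2Nh_N+p\|\le\|p\|$.

With $u=P_Cz_N$ we have $Wz_N=2\bar y_N-2u+z_N$, so $\bar y_N=u-h_N$. The point $(2Nu+p)/(2N+1)$ belongs to $C$ and differs from $x$ by $(2Nh_N+p)/(2N+1)$. This proves (2.4). Optimality follows from Example A and Lemma 2.1 below. $\square$

**Application (II): common fixed points.** Let $S_1,\dots,S_k:H\to H$, $k\ge2$, be nonexpansive, with a common fixed point within distance $R$ of $x_0$. *After $N$ rounds of evaluations, the minimax value of $\big(\frac1k\sum_i\|x-S_ix\|^2\big)^{1/2}$ is exactly $R/\sqrt N$.*

Indeed, the mappings $(I+S_i)/2$ satisfy the inequality of Lemma 1.2 with $r=r'=s$. When all $r_n=s$, the proof of the upper bound in Theorem 2.1(b) uses nothing else about the resolvents. The lower bound follows by taking $S_i=2T_s^i-I$ for affine systems.

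Our last preparation turns a finite-dimensional example into a lower bound for all methods. A *model* consists of a Euclidean space $X$, a subspace $V$, a unit vector $p\in V$ and a linear monotone operator $B$ on $X$. Put
$$P=P_V,\qquad Q=I-P,\qquad G_n=I-(I+r_nB)^{-1},\qquad G=I-(I+sB)^{-1}.$$
In a *projection model* we take instead $G_n=G=I-P_C$ for a subspace $C$. In both cases define $X_0=\{0\}$ and
$$X_n=X_{n-1}+PG_n(X_{n-1}+\mathbb Rp)+QG_n(X_{n-1}+\mathbb Rp).$$
In a projection model, $P$ and $G$ are idempotent. Every vector of $p-PX_N$ therefore has the form $q(PGP)p$ considered in Example A.

**Lemma 2.1** *Let $k\ge2$. If a model satisfies $\|G(p-x)\|\ge\gamma$ for all $x\in PX_N$, then $\mathcal E_{\rm aff}\ge\gamma R$. For a projection model, the same lower bound holds for methods using projections onto $k$ affine subspaces.*

**Proof** We may assume $x_0=0$ and $R=1$.

(a) *A system of $k$ problems.* Put $\tilde X=X\oplus V^\perp=V\oplus(V^\perp\otimes\mathbb R^2)$. Let $O_i$ fix $V$ and rotate the factor $\mathbb R^2$ through $2\pi i/k$. Since $k\ge2$, the mean of the $O_i^{-1}$ is the projection onto $V$. Define
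$$G_n^i=O_i(G_n\oplus0)O_i^{-1},\qquad G^i=O_i(G\oplus0)O_i^{-1},\qquad\tilde X_n=PX_n\oplus(QX_n\otimes\mathbb R^2).$$
The maps $z\mapsto z-G_n^i(z-p)$ are the resolvents of an affine system solved by $p$. For a projection model they are projections onto affine subspaces through $p$. They send $\tilde X_{n-1}$ into $\tilde X_n$. By convexity of the squared norm,

$$\frac1k\sum_i\|G^i(x-p)\|^2\ge\|G(P_Vx-p)\|^2\ge\gamma^2,\qquad x\in\tilde X_N.\tag{2.5}$$

(b) *A random rotation.* Identify $H_0=\tilde X\otimes\mathbb R^m$ with a subspace of $H$. Let $e$ be a unit vector of $\mathbb R^m$, and let $U$ be a Haar distributed orthogonal map of $H_0$. Use the system with solution $U(p\otimes e)$ and operators $U(G_n^i\otimes I)U^{-1}$ and $U(G^i\otimes I)U^{-1}$, extended by zero on $H_0^\perp$. It is of the same kind as in (a). Components in $H_0^\perp$ are returned unchanged and do not affect the residual, so we ignore them. We also fix the seed of the method.

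List the queries of round 1, their answers, the queries of round 2, and so on, ending with the output. Call this list $y_1,y_2,\dots$, and put $y_l'=U^{-1}y_l$. Given the pairs $(y_j,y_j')$ for $j\le l$, the map $U$ is uniformly distributed among the orthogonal maps that agree with these pairs. This follows by induction. For a query or the output, $y_{l+1}$ is already determined. For an answer, $y'_{l+1}$ is already determined. Each step thus exposes only the image of one known vector under $U^{-1}$ or $U$.

Let $F_l=\operatorname{span}\{y_1',\dots,y_l'\}$. For a query or the output, the component of $y_{l+1}'$ in $F_l^\perp$ is conditionally uniform on a sphere, possibly of radius zero. After enlarging the probability space, we may therefore write $y'_{l+1}\in F_l+\mathbb Rg$, where $g$ is a standard Gaussian vector of $H_0$ independent of the past. This produces $kN+1$ independent Gaussian vectors.

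View these vectors as matrices with $\dim\tilde X$ rows, and let $E\subset\mathbb R^m$ be the span of all their rows. The law of $E$ is rotation invariant, so
$$\mathbb E\|P_{E^\perp}e\|\ge\mathbb E\|P_{E^\perp}e\|^2\ge1-\frac{(kN+1)\dim\tilde X}m.$$

By induction, the vectors $y_l'$ for the queries of round $n$ lie in $\tilde X_{n-1}\otimes e+\tilde X\otimes E$, and those for the answers lie in $\tilde X_n\otimes e+\tilde X\otimes E$. The vector for the output therefore lies in $x\otimes e+\tilde X\otimes E$ for some $x\in\tilde X_N$. The projection $I\otimes P_{E^\perp}$ commutes with each $G^i\otimes I$. Applying it and using (2.5), we find that the residual is at least $\gamma\|P_{E^\perp}e\|$.

Averaging over $U$ and the seed, we obtain a fixed $U$ for which the expected residual is at least $\gamma\big(1-(kN+1)\dim\tilde X/m\big)$. Let $m\to\infty$. $\square$

## 3 Proofs of Theorems 2.1 and 2.2

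The argument has eight steps. Steps 2–4 prove Theorem 2.2, Steps 5 and 6 give the lower bound, and Steps 7 and 8 choose the control sequence $t$.

**Step 1:** The set $\mathcal T$ is convex, $\mathcal T^\circ$ is dense in it, and $\Lambda\le\frac12+\Theta$.

Condition (2.1) is equivalent to

$$d_n\big((\rho_n-1)^2+4\rho_nt_{n+1}\big)\le4\rho_nt_{n+1}(1-t_{n+1}).\tag{3.1}$$

For $\rho_n=1$ it is automatic. Otherwise it says that
$$t_n\le\frac{(\rho_n+1)^2t_{n+1}}{(\rho_n-1)^2+4\rho_nt_{n+1}},$$
and the right side is concave in $t_{n+1}$. Hence $\mathcal T$ is compact and convex.

Since $4t_{n+1}(1-t_n)\le(1-d_n)^2$, condition (2.1) gives
$$0\le\rho_n(1-d_n)^2-(\rho_n-1)^2d_n=(\rho_n-d_n)(1-\rho_nd_n).$$
As $d_n\le1$, it follows that $d_n\le\rho_n$ and $\rho_nd_n\le1$. Taking $t_{N+1}=1/2$ and small positive $d_1,\dots,d_N$ gives a point of $\mathcal T^\circ$. Density follows by convexity.

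Each of the first $N$ terms in the definition of $\Lambda$ is at most $1$, and the last is at most $1/2$. By the Cauchy–Schwarz inequality, the terms with $n\le N$, $n\notin J$ sum to at most $(\sum_{n\le N,\,n\notin J}\rho_n)^{1/2}$. Thus $\Lambda\le\frac12+\Theta$.

**Step 2:** We analyse the means in (2.2).

Assume $x_0=0$, and work in $H^k$ as in Application (I). Let $P$ be the projection onto the diagonal and $Q=I-P$. For the analysis only, perform round $N+1$ with $r_{N+1}=s$. Write
$$v_n=(z_n-u_n)/\rho_n,\qquad u_*=u_{N+1},\qquad v_*=v_{N+1}.$$
We have $\alpha_{N+1}=\kappa_{N+1}=1$ and $\beta_{N+1}=0$. Therefore
$$a_{N+1}=v_*,\qquad b_{N+1}=u_*,\qquad Qu_*=-Qv_*,\qquad\|v_*\|=\operatorname{Res}(x_{N+1}).$$

Put $\Delta a_n=a_n-a_{n-1}$ and $\Delta b_n=b_n-b_{n-1}$. By (2.2),
$$\Delta b_n+\rho_n\Delta a_n=\kappa_nz_n-\alpha_n(b_{n-1}+\rho_na_{n-1}).$$
Taking means gives $P\Delta b_n=-\rho_nP\Delta a_n-2d_n\bar a_{n-1}-2\psi_nc_{n-1}$. Since $\rho_n/d_n=1+\varphi_n^2$,
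$$\frac{\langle P\Delta b_n,P\Delta a_n\rangle}{d_n}=\|\bar a_{n-1}\|^2-\|\bar a_n\|^2+\|c_{n-1}\|^2-\|c_n\|^2.$$
Summing, we obtain

$$\sum_{n=1}^{N+1}\frac{\langle P\Delta b_n,P\Delta a_n\rangle}{d_n}=-\|Pv_*\|^2-\|c_{N+1}\|^2.\tag{3.2}$$

**Step 3:** We show that the deviations satisfy

$$\sum_{n=1}^{N+1}\frac{\langle Q\Delta b_n,Q\Delta a_n\rangle}{d_n}\le-\|Qv_*\|^2.\tag{3.3}$$

For $n\le N$ and arbitrary $u,v\in H^k$,

$$\frac{\langle\Delta b_n,\Delta a_n\rangle}{d_n}+\frac{\langle u-b_n,v-a_n\rangle}{t_{n+1}}
=\frac{\langle u-b_{n-1},v-a_{n-1}\rangle}{t_n}+\frac{\langle\kappa_nu_n-\alpha_nu,\ \kappa_nv_n-\alpha_nv\rangle}{\alpha_nt_{n+1}}.\tag{3.4}$$

To check this, substitute $\kappa_nu_n-\alpha_nu=\Delta b_n-\alpha_n(u-b_{n-1})$ and its analogue for $v$, and expand using $t_n=d_n+t_{n+1}$. The identity remains true when $Q$ is applied to all the vectors.

For $w\in QH^k$ and $n\le N+1$ define
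$$F_n(w)=\sum_{j<n}\frac{\langle Q\Delta b_j,Q\Delta a_j\rangle}{d_j}+\|w\|^2-\frac{\langle w+Qb_{n-1},w-Qa_{n-1}\rangle}{t_n}.$$
Put $w_1=0$, and $w_n=Q(a_{n-1}-b_{n-1})/(2(1-t_n))$ for $n\ge2$. Completing the square gives

$$F_n(w)=F_n(w_n)-\frac{1-t_n}{t_n}\|w-w_n\|^2.\tag{3.5}$$

Let $n\le N$. The second line of (2.2) says that $\kappa_nQ(u_n+\rho_nv_n)=\alpha_n(\rho_n-1)w_n$. With $y=\kappa_nQv_n-\alpha_nw$, it follows that
$$\kappa_nQu_n+\alpha_nw=-\rho_ny-\alpha_n(\rho_n-1)(w-w_n).$$
Use (3.4) for the deviations, with $(u,v)=(-w,w)$. Then
$$\begin{aligned}
F_{n+1}(w)-F_n(w)&=\frac{-\rho_n\|y\|^2-\alpha_n(\rho_n-1)\langle w-w_n,y\rangle}{\alpha_nt_{n+1}}\\
&\le\frac{\alpha_n(\rho_n-1)^2}{4\rho_nt_{n+1}}\|w-w_n\|^2\le\frac{1-t_n}{t_n}\|w-w_n\|^2.
\end{aligned}$$
The last inequality is exactly (2.1). By (3.5), $F_{n+1}(w)\le F_n(w_n)$. Since $F_1\le0$, induction gives $F_{N+1}\le0$. Taking $w=Qv_*$ proves (3.3).

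**Step 4:** We complete the proof of Theorem 2.2.

Let $p=P_\Omega0$ and $b_n'=b_n-(1-\Psi_{n+1}/L)p$, with $\Psi_{N+2}=0$. The definition of $\kappa_n$ gives
$$b_0'=0,\qquad b_n'=(1-\alpha_n)b'_{n-1}+\kappa_n(u_n-p),\qquad\Delta b_n'=\Delta b_n-\frac{\psi_n}Lp.$$
By (3.2) and (3.3),
$$\Sigma:=\sum_{n=1}^{N+1}\frac{\langle\Delta b_n',\Delta a_n\rangle}{d_n}\le-\|v_*\|^2-\|c_{N+1}\|^2-\frac{\langle p,c_{N+1}\rangle}L\le\frac{\|p\|^2}{4L^2}-\|v_*\|^2.$$
It remains to prove $\Sigma\ge0$.

For an affine system, $v_n^i=sB_i(u_n^i-p)$. Hence $\Delta a_n^i=sB_i\Delta b_n'^{\,i}$, and every term of $\Sigma$ is nonnegative.

For a general system satisfying (C), apply (3.4) with $b_n'$ and $u_n-p$ in place of $b_n$ and $u_n$, and with $(u,v)=(u_*-p,v_*)$. Summation yields
$$\Sigma=\frac{\langle u_*-p,v_*\rangle}{t_1}+\sum_{n=1}^N\frac{\langle\kappa_n(u_n-p)-\alpha_n(u_*-p),\ \kappa_nv_n-\alpha_nv_*\rangle}{\alpha_nt_{n+1}}.$$
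The $n$th numerator equals
$$\kappa_n\alpha_n\langle u_n-u_*,v_n-v_*\rangle+\kappa_n(\kappa_n-\alpha_n)\langle u_n-p,v_n\rangle-\alpha_n(\kappa_n-\alpha_n)\langle u_*-p,v_*\rangle.$$
All three inner products are nonnegative by Lemma 1.2, and (C) means that $\kappa_n\ge\alpha_n$. Finally,
$$\frac{\kappa_n-\alpha_n}{t_{n+1}}=\frac1L\Big(\frac{\Psi_n}{t_n}-\frac{\Psi_{n+1}}{t_{n+1}}\Big).$$
These quantities telescope, and so
$$\Sigma\ge\frac{\psi_{N+1}}{Lt_{N+1}}\langle u_*-p,v_*\rangle\ge0.$$
Theorem 2.2 is proved. By the density in Step 1, it gives $\mathcal E_{\rm aff}\le R/(2\Lambda)$.

**Step 5:** No fixed linear formula for the output has worst-case residual below $1/(2\Lambda)$ over all models.

From here through Step 6, $P$ and $Q$ refer to a model. We generate the spaces $X_n$ by vectors whose labels do not depend on the model. At level $n\le N$, take as inputs $p$ and all the vectors $Pv_\nu,Qv_\nu$ with $\nu$ of lower level. Give each input a new label $\mu$, call it $y_\mu$, and put $v_\mu=G_ny_\mu/\rho_n$. The vectors $Pv_\mu$ span $PX_N$.

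Fix real coefficients $q=(q_\mu)$. Add one label $o$ of level $N+1$, with
$$y_o=p-\sum_{\mu\ne o}q_\mu Pv_\mu,\qquad v_o=Gy_o.$$
Let $\gamma_0$ be the supremum of $\|v_o\|$ over all models. It is finite, since $P,Q,G_n,G$ have norm at most one. We claim that $\gamma_0\ge1/(2\Lambda)$.

For $\mu$ of level $n$ put $u_\mu=y_\mu-\rho_nv_\mu$. Then

$$u_\mu=\ell_\mu p-\sum_\nu(D_{\mu\nu}P+D'_{\mu\nu}Q)v_\nu,\tag{3.6}$$

where the vector $\ell$ and the matrices $D,D'$ do not depend on the model. Both matrices are block lower triangular with respect to the levels, with diagonal blocks $\rho_nI$. Moreover,

$$\ell_o=1,\qquad(D'\omega)_o=\omega_o\quad\text{for every real vector }\omega=(\omega_\mu).\tag{3.7}$$

The second property records that the output lies in $V$.

(a) *Interpolation.* Consider any Euclidean $X$, subspace $V$, vector $p\in V$ and vectors $v_\mu\in X$. Define $u_\mu$ by (3.6), and let $Z$ be the symmetric part of the matrix $(\langle u_\mu,v_\nu\rangle)$. Suppose that $Z$ is positive semidefinite.

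Then $u_\mu+v_\mu\mapsto u_\mu-v_\mu$ defines a linear map of norm at most one on the span of the $u_\mu+v_\mu$. Extend it by zero on the orthogonal complement, and call it $W$. For $0<\eta<1$, the operator $B_\eta=s^{-1}(I-\eta W)(I+\eta W)^{-1}$ is monotone. For each $\rho>0$,
$$(I+\rho sB_\eta)^{-1}\longrightarrow(I+W)\big((1+\rho)I+(1-\rho)W\big)^{-1}\qquad(\eta\uparrow1),$$
and the limit sends $u_\mu+\rho v_\mu$ to $u_\mu$. By induction on the level, the vectors generated from $p$ by $B_\eta$ converge to the given $v_\mu$. Consequently $\|v_o\|\le\gamma_0\|p\|$, and all $v_\mu$ vanish if $p=0$.

(b) *Separation.* Let $\gamma>\gamma_0$. Consider the pairs $(Z,\|v_o\|^2-\gamma^2\|p\|^2)$ arising from all configurations with $\|p\|^2+\sum_\mu\|v_\mu\|^2=1$, now without any condition on $Z$. Such a pair depends linearly on the Gram matrix of $(p,(Pv_\mu))$ and the Gram matrix of $(Qv_\mu)$. These are arbitrary positive semidefinite matrices of total trace one. The pairs therefore form a compact convex set. By (a), this set misses the closed cone $\{Z\succeq0\}\times[0,\infty)$.

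Strict separation gives $M\succeq0$ and $\lambda\ge0$ such that
$$\operatorname{tr}(MZ)+\lambda(\|v_o\|^2-\gamma^2\|p\|^2)<0$$
on that set. By compactness we may perturb and rescale so that $M$ is positive definite and $\lambda=1$. Write $[\omega,\omega']=\omega^{\mathsf T}M\omega'$.

Apply the inequality, extended by homogeneity, to scalars $v_\mu=\omega_\mu$. First take $X=V=\mathbb R$ and maximize over $p$. Then take $X=\mathbb R$ and $V=\{0\}$. We obtain

$$\frac{[\ell,\omega]^2}{4\gamma^2}+\omega_o^2\le[D\omega,\omega],\qquad\omega_o^2\le[D'\omega,\omega].\tag{3.8}$$

(c) *Recovering a point of $\mathcal T$.* Let $Y_n$ be the space of vectors $\omega$ supported on the levels $n,\dots,N+1$, with $Y_{N+2}=\{0\}$. Both $D-\rho_nI$ and $D'-\rho_nI$ map $Y_n$ into $Y_{n+1}$.

Choose $\xi$ such that $[\xi,\omega]=\omega_o$ for all $\omega$. Let $\zeta_n$ be the $[\cdot,\cdot]$-orthogonal projection of $\xi$ onto $Y_n$, and put
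$$\xi_n=\zeta_n-\zeta_{n+1},\qquad t_n=[\zeta_n,\zeta_n],\qquad d_n=[\xi_n,\xi_n]=t_n-t_{n+1}.$$
The vector $\xi_n\in Y_n$ is orthogonal to $Y_{n+1}$. Hence $[D\xi_n,\xi_n]=\rho_nd_n$, while $(\xi_n)_o=d_n$. The first inequality in (3.8) gives $[\ell,\xi_n]^2\le4\gamma^2d_n(\rho_n-d_n)$. Therefore

$$1=\ell_o=\sum_{n=1}^{N+1}[\ell,\xi_n]\le2\gamma\sum_{n=1}^{N+1}\sqrt{d_n(\rho_n-d_n)}.\tag{3.9}$$

By (3.7), $[D'\omega,\xi]=\omega_o$ for all $\omega$. Taking $\omega=\xi$ in the second inequality of (3.8) gives $t_1^2\le t_1$, so $t_1\le1$.

Now let $n\le N$ and $a,b\in\mathbb R$, and take $\omega=a\xi_n+b\zeta_{n+1}=(a-b)\xi_n+b\zeta_n$. Since $D'\omega\in Y_n$,
$$[D'\omega,\zeta_n]=\omega_o=ad_n+bt_{n+1},\qquad[D'\omega,\xi_n]=a\rho_nd_n.$$
The second inequality of (3.8) becomes
$$d_n(\rho_n-d_n)a^2-d_n(\rho_n-1+2t_{n+1})ab+t_{n+1}(1-t_{n+1})b^2\ge0.$$
If $d_n>0$, the discriminant condition for this quadratic form is exactly (3.1). If $d_n=0$, then (3.1) is trivial. Thus $t\in\mathcal T$, and (3.9) gives $1\le2\gamma\Lambda$. Letting $\gamma\downarrow\gamma_0$ proves the claim.

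**Step 6:** One model is difficult for all the formulas at once.

For a model, let $\Gamma$ be the Gram matrix of the vectors $Gp$ and $GPv_\mu$, $\mu\ne o$. With $\hat q=(1,-q)$, we have $\|v_o\|^2=\hat q^{\mathsf T}\Gamma\hat q$. The set $\mathcal G$ of all these matrices is bounded. It is convex, as one sees from the orthogonal sum of two models with $p=\sqrt\lambda\,p_1\oplus\sqrt{1-\lambda}\,p_2$.

By Step 5 and Lemma 1.3, some $\Gamma_*$ in the closure of $\mathcal G$ satisfies $\hat q^{\mathsf T}\Gamma_*\hat q\ge1/(4\Lambda^2)$ for every $q$. Choose $\Gamma_0$ in the relative interior of $\mathcal G$. For $0<\varepsilon<1$, the matrix $(1-\varepsilon)\Gamma_*+\varepsilon\Gamma_0$ belongs to $\mathcal G$. Since $\Gamma_0\succeq0$, the corresponding model satisfies
$$\|G(p-x)\|\ge\frac{\sqrt{1-\varepsilon}}{2\Lambda},\qquad x\in PX_N.$$
Lemma 2.1 now gives $\mathcal E_{\rm aff}\ge R/(2\Lambda)$. This proves Theorem 2.1(a) and, with Step 1, the lower bounds in (b) and (c).

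**Step 7:** We finish the proof of (b).

Suppose first that all $\rho_n=1$. The choice $d_n=1/(N+1)$ lies in $\mathcal T^\circ$, satisfies (C) with equality, and has $L=\sqrt N$. By (2.3), $L=\Lambda$.

Suppose next that $\rho_n\ge4N+1$ for all $n\le N$. By density, it suffices to show that every $t\in\mathcal T^\circ$ satisfies (C). That condition is equivalent to $\varphi_nt_{n+1}\ge\Psi_{n+1}$. From (3.1),
$$\varphi_n^2=\frac{\rho_n}{d_n}-1\ge\frac{(\rho_n-1)^2}{4t_{n+1}},$$
so $\varphi_nt_{n+1}\ge2N\sqrt{t_{n+1}}$. For $n<j\le N$, condition (2.1) gives
$$\psi_j\le\sqrt{\rho_jd_j}\le\frac{2\rho_j}{\rho_j-1}\sqrt{t_{j+1}}\le\Big(2+\frac1{2N}\Big)\sqrt{t_{n+1}}.$$
Also $\psi_{N+1}\le\sqrt{t_{n+1}}$. Hence $\Psi_{n+1}\le2N\sqrt{t_{n+1}}$, as required.

Finally, let the parameters be arbitrary. Take $t\in\mathcal T^\circ$, with value $L$. For $h>0$ define $t(h)$ by the increments
$$d_{N+1}(h)=\frac{1+t_{N+1}}2,\qquad d_n(h)=\min\Big\{\frac{d_n}2,\frac{\rho_n}{1+h^2}\Big\}\quad(n\le N).$$
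The point with coordinates $(1+t_n)/2$, $n\le N+1$, lies in $\mathcal T$ by convexity. Inequality (3.1) is preserved when $d_n$ decreases, and when $t_{n+1}$ decreases within $[1/2,1]$. Thus $t(h)\in\mathcal T^\circ$. Moreover $\varphi_n(h)\ge h$ for $n\le N$.

If $n=N+1$ or $d_n(h)=d_n/2$, then $\psi_n(h)\ge\psi_n/\sqrt2$. In the remaining case write $\rho_n=\frac{d_n}2(1+\varphi^2)$ with $0<\varphi<h$. Then
$$\psi_n(h)=\frac{d_n}2\cdot\frac{h(1+\varphi^2)}{1+h^2}\ge\frac{d_n}2\cdot\frac{\varphi^2}h\ge\frac{d_n}2\Big(\varphi-\frac h4\Big)\ge\frac{\psi_n}{\sqrt2}-\frac{hd_n}8.$$
So the value $L(h)$ of $t(h)$ is at least $L/\sqrt2-h/8$, which exceeds $h/2$ at $h=L$. Since $L(h)$ is continuous and bounded, there is $h\ge L$ with $L(h)=h/2$. For this $h$ and all $n\le N$,
$$\Psi_n(h)/t_n(h)\le2L(h)=h\le\varphi_n(h).$$
Thus (C) holds, and Theorem 2.2 gives $\mathcal E\le R/h\le R/L$. Letting $L\to\Lambda$ proves $\mathcal E\le R/\Lambda$.

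**Step 8:** We prove the upper bound in (c).

For $h\ge1$ and $n\le N$, put
$$\varphi_n=\max\{h,2\rho_n\},\qquad d_n=\frac{\rho_n}{1+\varphi_n^2},\qquad\psi_n=\varphi_nd_n,\qquad\sigma=\sum_{n\le N}\psi_n.$$
These satisfy $\psi_n^2=d_n(\rho_n-d_n)$. As a function of $h$, the sum $\sigma$ is positive, continuous and bounded. We can therefore choose $h$ with $h=1+4\sigma$. Take $t_{N+1}=1/2$, so that $L=\sigma+1/2$.

Since $\sum_{n\le N}d_n\le\sigma/h<1/4$, all of $t_1,\dots,t_{N+1}$ lie in $[1/2,3/4]$. Also $2(\rho_n-1)^2\le1+\varphi_n^2$. Hence
$$(\rho_n-1)^2d_n\le\rho_n/2\le4\rho_nt_{n+1}(1-t_n),$$
and $t\in\mathcal T^\circ$. Condition (C) holds because $\Psi_n/t_n\le2\sigma+1\le h\le\varphi_n$.

Let $J=\{n\le N:2\rho_n>h\}$. From $\psi_n\ge\rho_n/(2\varphi_n)$ we get $\psi_n\ge1/4$ for $n\in J$, and $\rho_n\le2h\psi_n$ for the other $n\le N$. Writing $\sigma'=\sum_{n\le N,\,n\notin J}\psi_n$, we obtain
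$$\Theta\le4(\sigma-\sigma')+\sqrt{2h\sigma'}\le4\sigma+\frac h8=\frac92\sigma+\frac18.$$
Thus $1+2\Theta\le10L$, and Theorem 2.2 gives $\mathcal E\le5R/(1+2\Theta)$. This finishes the proof of Theorem 2.1. $\square$

## 4 Further remarks

**Remark 4.1** He and Du [4] note that mixed and generalized equilibrium problems, under their usual hypotheses, are described by bi-functions satisfying (A1)–(A4). Theorem 2.2 therefore applies to systems of such problems, through the resolvents of the combined bi-functions.

Passing from one problem to two is different. For $k=1$, Lemma 1.2 gives $\operatorname{Res}(T_rx_0)\le sR/r$, so one large step achieves any accuracy. For $k=2$, no one-round method guarantees less than $R/3$, whatever the prescribed parameter.

**Remark 4.2** Let $r_n=sn^a$ with $a>-1$. Considering $|J|\ge N/2$ and $|J|<N/2$ separately shows that $\Theta$ has order $N^{\min\{1,(1+a)/2\}}$. Within this family, the rate $1/N$ is attainable exactly when $a\ge1$. Condition (1.2) always excludes that rate, by Corollary 2.1.

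**Remark 4.3** The proof of Lemma 2.1 allows any fixed number of evaluations of each $T^i_{r_n}$ in round $n$, so the lower bounds also hold for such methods. For the error $\max_i\|x-T_s^ix\|$, the lower bounds remain valid and the upper bounds hold with an extra factor $\sqrt k$.

**Remark 4.4** The parameters $r_n$ are prescribed and common to all $k$ problems. Parameters chosen from the observed answers are not covered. The coefficients of (2.2) depend on $N$, and our estimates concern the residual, not the distance to $\Omega$. For nonlinear systems, Theorem 2.2 gives $\mathcal E=R/(2\Lambda)$ whenever $\Lambda$ can be approached by points of $\mathcal T^\circ$ satisfying (C). In the other cases we have determined $\mathcal E$ for a given $N$ only within a factor of two.

## 5 Conclusion

For $k\ge2$ equilibrium problems with a common solution and prescribed resolvent parameters, the minimax residual is $R/(2\Lambda)$ in the affine case and at most twice that in general. It equals $R/(2\sqrt N)$ when all $r_n=s$, and tends to $R/(2N+1)$ as a constant parameter tends to infinity. A system of equilibrium problems is therefore strictly harder than a single one, and the sequence $\{r_n\}$ determines by how much.
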